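\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Optimal Hilbertian approximation of regularized R\'enyi divergences between covariance operators and Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

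\begin{abstract}
Regularized R\'enyi divergences between centered Gaussian measures are controlled by the Hilbert--Schmidt distance, with constants that depend on the regularization parameter $\gamma$ but not on the dimension. We determine how closely \emph{any} squared Hilbert space distance, given by an arbitrary nonlinear feature map, can follow these divergences. For centered Gaussian processes with variance at most one and each R\'enyi order in $(0,1)$, the best multiplicative factor has order $\gamma^{-1/2}/\log(1/\gamma)$. For covariance eigenvalues bounded by $j^{-a}$ it has order $\gamma^{-1/(1+a)}/\log(1/\gamma)$. For eigenvalues bounded by $\exp(1-j^{1/d})$, $d\ge1$, it has order $\log^{d+1}(1/\gamma)$. One explicit feature map, built from fractional powers of the regularized covariance operator, is optimal in all these cases, and is optimal up to logarithms under every eigenvalue constraint. For bounded variance and for polynomial decay, no randomized summary with a bounded number of bits does better, whether or not it is Hilbertian.
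\end{abstract}

\section{Introduction}

Divergences between Gaussian measures are used to compare Gaussian processes and, through covariance operators on a reproducing kernel Hilbert space (RKHS), general probability distributions. In infinite dimensions the exact Kullback--Leibler (KL) and R\'enyi divergences are often infinite. Adding $\gamma I$ to the covariance operators gives finite regularized versions, expressed by the Alpha Log-Determinant (Log-Det) divergences \citep{Minh17,Minh21}.

\textbf{Comparison with a Hilbert norm.} The starting point of \citet{Minh22} is that, on bounded sets, the regularized divergences are dominated by the squared Hilbert--Schmidt distance and are continuous with respect to it. Because this distance is Hilbertian, dimension-independent approximation results follow in the RKHS and Gaussian process settings. The comparison is loose for small $\gamma$. Already for scalar variances in $[0,1]$, the ratio of the divergence to the squared distance varies by a factor of at least $\gamma^{-2}$.

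We ask how much of this loss is avoidable. One may first apply any nonlinear map to the covariance operator and then measure distance in any Hilbert space. This covers the Hellinger distance, the Log-Hilbert--Schmidt distance \citep{MSM14}, and every maximum mean discrepancy between the laws of two processes. We call the smallest achievable factor the \emph{Hilbertian distortion}.

\textbf{Contributions.} Let $L=\log(1+1/\gamma)$.
\begin{enumerate}
\item For each R\'enyi order in $(0,1)$ we find the Hilbertian distortion of the following classes, up to factors independent of $\gamma$.
\begin{center}
\begin{tabular}{ll}
\hline
Class of covariance operators & Distortion\\
\hline
operator norm at most $1$ & $\gamma^{-1}/L$\\
Hilbert--Schmidt norm at most $1$ & $\gamma^{-2/3}/L$\\
trace at most $1$, or process variance at most $1$ & $\gamma^{-1/2}/L$\\
$\lambda_j\le j^{-a}$, $a\ge0$ & $\gamma^{-1/(1+a)}/L$\\
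$\lambda_j\le\exp(1-j^{1/d})$, $d\ge1$ & $L^{d+1}$\\
\hline
\end{tabular}
\end{center}
\item Under an arbitrary constraint $\lambda_j\le\mu_j$, the distortion equals $\max\{n:\mu_n\ge n\gamma\}$ up to logarithmic factors. A single feature map attains all of these upper bounds.
\item For processes with variance at most one, any scheme that determines the divergence within a factor $\Delta$ from $s$ communicated bits has $s\Delta\gtrsim\gamma^{-1/2}/L$. This is sharp for bounded $s$.
\item For the KL divergence, and for every order once means are allowed, the distortion has order $\gamma^{-1}/L$, whatever the eigenvalue decay.
\end{enumerate}

\textbf{Prior and related work.} The closest result is due to \citet{Sra16}. For matrices, he proved that the square root of the divergence of order $1/2$ is a metric. He also showed that commuting families embed isometrically in Hilbert space, while the full cone does not. We know of no earlier lower bound on its distortion that grows with $1/\gamma$. \citet{SW26} compare the Log-Euclidean and affine-invariant distances sharply in terms of condition numbers, which is a statement about one fixed map. For discrete distributions, \citet{BKP09} obtain distortion bounds from failures of symmetry and of the triangle inequality, and \citet{AKMVV15} give embeddings and sketches of several $f$-divergences. An argument like that of \citet{BKP09} gives the lower bound in item 4. By Sra's theorem, it cannot give those in items 1--3.

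Several ideas in the proofs are borrowed. Poincar\'e inequalities are a standard source of distortion bounds \citep{LLR95}. The contrast between rank-one and full-rank perturbations is familiar from the trace norm; see \citet{Pisier78} and \citet{AKR18}. Summing bounded embeddings over dyadic scales goes back to \citet{Assouad83}, and the Bhattacharyya kernel between Gaussians in an RKHS to \citet{KJ03}. Our lower bound for exponential decay was suggested by the logarithmic uncertainty principle \citep{Beckner95}. The passage from a Poincar\'e inequality to a communication bound adapts \citet{BJKS04}, \citet{AJP10} and \citet{AKR18}.

\section{Regularized divergences and Hilbertian distortion}

Let $\Hc$ be a real, separable, infinite-dimensional Hilbert space. Throughout, $0<\gamma\le1/2$ and $L=\log(1+1/\gamma)>1$. The eigenvalues $\lambda_j(\cdot)$ are listed in nonincreasing order. Constants in $\lesssim$ and $\asymp$ depend only on the parameters shown as subscripts.

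For positive Hilbert--Schmidt operators $C_1,C_2$ we always write
\[
A=I+C_1/\gamma,\qquad B=I+C_2/\gamma,
\]
and denote the eigenvalues of $B^{-1/2}AB^{-1/2}$ by $e^{x_j}$. Put
\[
\phi_r(x)=\frac{\log((1-r)e^x+r)-(1-r)x}{r(1-r)}\quad(0<r<1),\qquad \phi_1(x)=\phi_0(-x)=e^x-1-x .
\]
The regularized R\'enyi divergence of order $r\in[0,1]$ between $\mathcal N(m_1,C_1)$ and $\mathcal N(m_2,C_2)$, in the normalization of \citet{Minh22}, is
\begin{equation}\label{eq:D}
D_r^\gamma=\frac1{2\gamma}\big\la m_1-m_2,\,((1-r)A+rB)^{-1}(m_1-m_2)\big\ra+\frac12\sum_j\phi_r(x_j).
\end{equation}
The sum is the Log-Det divergence $d^{2r-1}_{\rm logdet}(C_1+\gamma I,C_2+\gamma I)$, and $r=1$ gives the regularized KL divergence. The formula is meaningful even if the $C_i$ are not trace class. Means are zero except in Section~\ref{sec:KL}.

A convenient symmetric quantity is
\[
S(A,B)=\sum_j\log\cosh(x_j/2).
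\]
For matrices, $S(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)$, which is invariant under simultaneous congruence. For zero means and $0<r<1$, Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:DS}
S\le D_r^\gamma\le S/\min(r,1-r).
\end{equation}

\begin{definition}[\textbf{Hilbertian distortion}]
For a class $\Cc$, let $\Delta_r^\gamma(\Cc)$ be the infimum of all $\Delta\ge1$ for which some map $\Psi$ from $\Cc$ to some Hilbert space satisfies
\[
\|\Psi(C_1)-\Psi(C_2)\|^2\le D_r^\gamma(C_1\|C_2)\le\Delta\,\|\Psi(C_1)-\Psi(C_2)\|^2\qquad\text{for all }C_1,C_2\in\Cc .
\]
The same definition applies to classes of pairs $(m,C)$.
\end{definition}

The map $\Psi$ may depend on $\gamma$, $r$ and $\Cc$. For $r=1/2$, $\Delta_r^\gamma$ is the square of the usual bi-Lipschitz distortion of the metric $\sqrt S$.

\section{Distortion under an eigenvalue constraint}

Given a sequence $1=\mu_1\ge\mu_2\ge\dots\ge0$, define
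\[
\Cc_\mu=\{C\ge0\text{ Hilbert--Schmidt}:\ \lambda_j(C)\le\mu_j\text{ for all }j\},\qquad N=\max\{n\ge1:\mu_n\ge n\gamma\}.
\]
The index $N$ can be much smaller than the number of $\mu_j$ exceeding $\gamma$. For $\mu_j=1/j$ the two have orders $\gamma^{-1/2}$ and $\gamma^{-1}$.

\begin{theorem}[\textbf{Arbitrary eigenvalue decay}]\label{thm:general}
For every $\mu$ and $0<r<1$,
\[
\frac{N}{\log(1+N)}\ \lesssim_r\ \Delta_r^\gamma(\Cc_\mu)\ \lesssim_r\ NL .
\]
\end{theorem}

Neither side can be improved. Polynomial decay attains the lower bound, and exponential decay attains the upper bound.

\begin{theorem}[\textbf{Polynomial decay}]\label{thm:poly}
Let $\mu_j=j^{-a}$ with $a\ge0$, and let $0<r<1$. Then
\[
\Delta_r^\gamma(\Cc_\mu)\asymp_{r,a}\gamma^{-1/(1+a)}/L .
\]
\end{theorem}

\begin{theorem}[\textbf{Exponential decay}]\label{thm:exp}
Let $\mu_j=\exp(1-j^{1/d})$ with $d\ge1$, and let $0<r<1$. Then
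\[
\Delta_r^\gamma(\Cc_\mu)\asymp_{r,d}L^{d+1}.
\]
\end{theorem}

\textbf{The feature map.} Let $H=1-e^{-S/2}$. For matrices, $H(A,B)$ is the squared Hellinger distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$. Define
\begin{equation}\label{eq:psi}
\psi(C_1,C_2)=\sum_{k=0}^\infty2^k\,H\big(A^{2^{-k}},B^{2^{-k}}\big)+\frac1L\,\|\log A-\log B\|_{\HS}^2 .
\end{equation}
The Hellinger distance saturates once the divergence exceeds a constant. Taking roots of the operators delays the saturation, and the weights $2^k$ restore the scale. Note that $\psi$ depends on neither $\mu$ nor $r$.

\begin{theorem}[\textbf{One feature map for all classes}]\label{thm:map}
On the positive Hilbert--Schmidt operators of operator norm at most one, $\psi$ is a squared Hilbert space distance and $\psi\le18S$. Moreover:
\begin{enumerate}
\item[(i)] $S\le3NL\,\psi$ on $\Cc_\mu$, for every $\mu$;
\item[(ii)] $S\lesssim_a(\gamma^{-1/(1+a)}/L)\,\psi$ on $\Cc_\mu$, when $\mu_j=j^{-a}$.
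\end{enumerate}
\end{theorem}

\section{The RKHS and Gaussian process settings}

The sample complexity bounds of \citet{Minh22} assume a bounded kernel. We normalize it so that $\sup_xK(x,x)\le1$. In both of his settings the covariance operators then have trace at most one.

\begin{corollary}[\textbf{Bounded kernels}]\label{cor:GP}
Let $0<r<1$. Each of the following classes has $\Delta_r^\gamma\asymp_r\gamma^{-1/2}/L$:
\begin{enumerate}
\item[(a)] all positive operators of trace at most one;
\item[(b)] the covariance operators on $L^2[0,1]$ of centered Gaussian processes with continuous covariance function $K$ and $\sup_xK(x,x)\le1$;
\item[(c)] the RKHS covariance operators of Borel probability measures on the closed unit ball of $\ell^2$, for the kernel $K(x,y)=\la x,y\ra$.
\end{enumerate}
For $0<p\le\infty$, the positive Hilbert--Schmidt operators in the unit Schatten $p$-ball have $\Delta_r^\gamma\asymp_{r,p}\gamma^{-1/(1+1/p)}/L$.
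\end{corollary}

\begin{remark}
The familiar maps lose polynomially more on class (a). The Hilbert--Schmidt distance loses at least $\gamma^{-2}$, as one sees from nearby scalar variances at $0$ and at $1$. The Hellinger distance loses a factor $\gtrsim\gamma^{-1}$: it is bounded, whereas $S\gtrsim\gamma^{-1}$ when $C_1=0$ and $C_2/\gamma$ is a projection of rank $\lfloor1/\gamma\rfloor$. The Log-Hilbert--Schmidt distance loses a factor $\gtrsim\gamma^{-1}/L$. To see this, compare a rank-one projection first with $0$ and then, using \eqref{eq:angles} below, with a small rotation of itself.
\end{remark}

\textbf{Arbitrary finite summaries.} The lower bound does not depend on the use of a Hilbert space. Suppose that one party knows $C_1$, another knows $C_2$, and they share unlimited randomness, such as common sample points. Say that $\Cc$ has \emph{$s$-bit protocols with factor $\Delta\ge1$} if, for every $\tau>0$, there is a measurable randomized protocol that exchanges $s\ge1$ bits and accepts
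\[
\text{with probability}\ge0.9\text{ if }D_r^\gamma\le\tau,\qquad\text{with probability}\le0.1\text{ if }D_r^\gamma>\Delta\tau .
\]
The decision is a function of the transcript and the shared randomness. This includes every scheme in which each process is replaced by a quantized finite-dimensional version of itself.

\begin{theorem}[\textbf{Lower bound for all summaries}]\label{thm:bits}
Let $0<r<1$. If $\Cc_\mu$ has $s$-bit protocols with factor $\Delta$, then
\[
s\Delta\gtrsim_rN/\log(1+N).
\]
For classes (a)--(c) of Corollary~\ref{cor:GP}, the conclusion is $s\Delta\gtrsim_r\gamma^{-1/2}/L$.
\end{theorem}

Squared Hilbert distances at most $\tau$ can be told from those above $2\tau$ with a constant number of bits \citep{KOR00,AKR18}. Hence the map \eqref{eq:psi} is optimal, up to constants, among all protocols of bounded size for these three classes and for those of Theorem~\ref{thm:poly}.

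\section{The KL divergence and general means}\label{sec:KL}

In the remaining cases eigenvalue decay does not help, because a one-dimensional obstruction dominates.

\begin{proposition}\label{prop:KL}
For every $\mu$ and $r\in\{0,1\}$, $\Delta_r^\gamma(\Cc_\mu)\asymp\gamma^{-1}/L$. For every $\mu$ and $r\in[0,1]$, the class $\{(m,C):\|m\|\le1,\ C\in\Cc_\mu\}$ also has distortion $\asymp\gamma^{-1}/L$.
\end{proposition}

\section{Conclusion and future work}

For centered Gaussian processes with bounded variance, the factor $\gamma^{-2}$ lost by the Hilbert--Schmidt distance can be reduced to order $\gamma^{-1/2}/\log(1/\gamma)$, and no further. Our bounds concern approximation of the divergence itself and are not lower bounds on sample complexity. We have not optimized the constants. Three questions remain open: the exact logarithmic factors for decay between polynomial and exponential, the optimal trade-off in Theorem~\ref{thm:bits} when $s$ grows, and the distortion for the RKHS covariance operators of one prescribed nonlinear kernel.

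\appendix
\section{Proofs of main results}

By \eqref{eq:DS}, for $0<r<1$ and zero means we may replace $D_r^\gamma$ by $S$ in the definition of distortion.

\subsection{Proofs for the upper bounds}

For positive definite matrices $A,B$, put
\[
\ell=\|\log A-\log B\|_{\HS},\qquad R(A,B)=\Big(\sum_jx_j^2\Big)^{1/2},\qquad J(A,B)=\sum_j4\sinh^2(x_j/2).
\]
Thus $J(A,B)=\tr(A^{-1}B+B^{-1}A-2I)$, and $R$ is the affine-invariant Riemannian distance. We use two standard properties of $R$ \citep[Section 6.1]{Bhatia07}:
\begin{equation}\label{eq:bhatia}
\ell\le R(A,B),\qquad R(A^t,B^t)\le tR(A,B)\quad(0\le t\le1).
\end{equation}
Lemma~\ref{lem:scalar}(i) and the subadditivity of $u\mapsto\min(u,\sqrt u)$ give
\begin{equation}\label{eq:RS}
S\le R^2/8,\qquad\min(R^2,R)\le9S,\qquad R^2\le9S\max\big(1,\max_j|x_j|\big).
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the numbers $4\sinh^2(x_j/2)$ in decreasing order, followed by zeros. Then
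\begin{equation}\label{eq:Ssigma}
S=\tfrac12\sum_j\log(1+\sigma_j/4)\ge\tfrac12\log(1+J/4).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $A,B\ge I$ be matrices. For $\Lambda>0$ put
\[
\eta=\inf_{0<t\le1}\frac{J(A^t,B^t)}{4\sinh^2(t\Lambda/2)} .
\]
Then $\eta\le\ell^2/\Lambda^2$. If each of $A,B$ has fewer than $k$ eigenvalues above $1+\nu$, and $\log(1+\nu)\ge\Lambda$, then $\sum_{j\ge2k-1}\sigma_j\le\nu\eta$.
\end{lemma}

\begin{proof}
Let $W=A^{1/2}B^{-1/2}-A^{-1/2}B^{1/2}$. Since
\[
WW^T=A^{1/2}B^{-1}A^{1/2}+A^{-1/2}BA^{-1/2}-2I,
\]
the $\sigma_j$ are the squared singular values of $W$. Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $A$ and $B$, and let $y_{ij}=\log\lambda_i(A)-\log\lambda_j(B)$. Then $\la u_i,Wv_j\ra=2\sinh(y_{ij}/2)\la u_i,v_j\ra$. The same computation applies to $A^t,B^t$ and to $\log A-\log B$, so
\begin{equation}\label{eq:overlap}
J(A^t,B^t)=\sum_{i,j}4\sinh^2(ty_{ij}/2)\la u_i,v_j\ra^2,\qquad\ell^2=\sum_{i,j}y_{ij}^2\la u_i,v_j\ra^2 .
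\end{equation}
Letting $t\to0$ proves $\eta\le\ell^2/\Lambda^2$.

Setting the first $k-1$ rows and columns of $W$ to zero in these bases is a perturbation of rank at most $2k-2$. By the Eckart--Young theorem,
\[
\sum_{j\ge2k-1}\sigma_j\le\sum_{i,j\ge k}4\sinh^2(y_{ij}/2)\la u_i,v_j\ra^2 .
\]
For $i,j\ge k$ we have $|y_{ij}|\le\Lambda':=\log(1+\nu)$. By Lemma~\ref{lem:scalar}(iii), whenever $y_{ij}\ne0$,
\[
\frac{\sinh^2(y_{ij}/2)}{\sinh^2(ty_{ij}/2)}\le\frac{\sinh^2(\Lambda'/2)}{\sinh^2(t\Lambda'/2)}\le\frac{\nu}{4\sinh^2(t\Lambda/2)} .
\]
Now use \eqref{eq:overlap} and take the infimum over $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:map}}]
First suppose that the operators have finite rank. Any finite collection of them can then be treated as matrices. We have $I\le A,B\le e^LI$, so $|x_j|\le L$.

The function $e^{-S(A,B)/2}$ is the $L^2$ inner product of the square roots of the densities of $\mathcal N(0,A)$ and $\mathcal N(0,B)$. Hence each term of \eqref{eq:psi} is a conditionally negative definite kernel. By \eqref{eq:bhatia} and \eqref{eq:RS}, the series in \eqref{eq:psi} is at most
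\[
\sum_{k\ge0}\min\big(2^k,\,2^{-k}R^2/16\big)\le\min(R^2/8,R)\le9S .
\]
Also $\ell^2/L\le R^2/L\le9S$. Thus $\psi\le18S$. In the other direction,
\begin{equation}\label{eq:small}
\psi\ge H(A,B)\ge\min(1,S)/3 .
\end{equation}

(i) Apply Lemma~\ref{lem:tail} with $k=\nu=N+1$ and $\Lambda=1$. It gives $\sum_{j>2N}\sigma_j\le(N+1)\ell^2$. Each of the first $2N$ terms of $S$ is at most $L/2$, so
\[
S\le NL+(N+1)\ell^2/8\le NL(1+\ell^2/L).
\]
If $S>1$, then $1\le3H(A,B)$ and (i) follows. If $S\le1$, it follows from \eqref{eq:small}.

(ii) Put $M=\gamma^{-1/(1+a)}$ and $\Lambda=\log(1+M)$. Then $N=\lfloor M\rfloor$ and $L/(1+a)\le\Lambda\le L$. Let $\eta$ be as in Lemma~\ref{lem:tail}.

For $k\le N$, apply the lemma with $\nu=M^{1+a}k^{-a}\ge M$. The $k$ terms $\sigma_{2k-1},\dots,\sigma_{3k-2}$ are all at least $\sigma_{3k-2}$, so
\[
\sigma_{3k-2}\le\eta(M/k)^{1+a}.
\]
With $k=N+1$ and $\nu=M$, the lemma gives $\sum_{j>2N}\sigma_j\le M\eta$. Put $\vartheta=1/(2+2a)$. Using $\log(1+z)\le z^\vartheta/\vartheta$ and $\sum_{k\le M}(M/k)^{1/2}\le2M$, we obtain
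\begin{equation}\label{eq:interp}
S\le\frac32\sum_{k\le N}\log\big(1+\eta(M/k)^{1+a}\big)+\frac{M\eta}8\lesssim_aM(\eta^\vartheta+\eta).
\end{equation}

Since $L\le(1+a)M$, the case $S\le1$ follows from \eqref{eq:small}. Suppose $S>1$, so that $\psi\ge1/3$. Choose $t\in\{2^{-k}:k\ge0\}$ with $4\psi\le1/t<8\psi$. By \eqref{eq:psi}, $H(A^t,B^t)\le t\psi\le1/4$. Then \eqref{eq:Ssigma} gives $J(A^t,B^t)\le4((4/3)^4-1)<9$.

If $t\Lambda\ge1$, it follows that $\eta\le24e^{-t\Lambda}$, and hence
\[
\eta^\vartheta+\eta\lesssim_a\frac1{t\Lambda}\le\frac{8\psi}\Lambda .
\]
If $t\Lambda<1$, then $\Lambda<8\psi$, and hence
\[
\eta^\vartheta+\eta\le1+\frac{2\ell^2}{\Lambda^2}\le\frac{8\psi}\Lambda+\frac{2L\psi}{\Lambda^2}.
\]
In both cases $\eta^\vartheta+\eta\lesssim_a\psi/L$. With \eqref{eq:interp}, this proves (ii).

Finally, approximate general $C_i$ by their spectral truncations, which remain in $\Cc_\mu$. The operators $A^t-I$ and $\log A$, and likewise for $B$, converge in Hilbert--Schmidt norm. The functions $S$ and $D_r^\gamma$ are continuous in that norm \citep{Simon77,Minh22}, so each term of \eqref{eq:psi} converges. The $k$-th term is at most $2^{-k}R^2/16\le2^{-k}LS$, so $\psi$ converges as well. All the inequalities, and conditional negative definiteness, therefore pass to the limit. A symmetric conditionally negative definite kernel vanishing on the diagonal is a squared Hilbert distance \citep{Schoenberg38}.
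\end{proof}

\subsection{Proofs for the general lower bound}

The main tool compares rank-one resampling of a Gaussian matrix with a small perturbation of full rank.

\begin{lemma}[\textbf{Poincar\'e inequality for rank-one resampling}]\label{lem:poincare}
Let $G,Z$ be standard Gaussian $p\times n$ matrices and let $v$ be uniform on the unit sphere of $\R^n$, all independent. Put $\rho=e^{-1/n}$ and
\[
G'=G+(Z-G)vv^T,\qquad G''=\rho G+\sqrt{1-\rho^2}\,Z .
\]
Every square integrable function $f$ with values in a Hilbert space satisfies
\[
\E\|f(G)-f(G'')\|^2\le5\,\E\|f(G)-f(G')\|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat real-valued $f$. The Hermite expansion and Mehler's formula \citep[Chapter 4]{Janson97} provide tensors $f_k\in(\R^p)^{\otimes k}\otimes(\R^n)^{\otimes k}$ such that, for every symmetric contraction $T$ of $\R^n$,
\[
\E\big|f(G)-f\big(GT+Z(I-T^2)^{1/2}\big)\big|^2=2\sum_{k\ge1}\big\la f_k,\big(I\otimes(I-T^{\otimes k})\big)f_k\big\ra .
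\]
The matrices $G'$ and $G''$ correspond to $T=I-vv^T$ and $T=\rho I$. Fix $k\ge1$, and put $z=k/n$ and $P_v=I-(I-vv^T)^{\otimes k}$. It remains to prove that $5\,\E P_v\ge(1-e^{-z})I$.

Let $E_{ab}$ be the sum, over the $k$ tensor factors, of $e_ae_b^T$ acting on that factor. Put $X_v=\sum_{a,b}v_av_bE_{ab}$. This is a sum of $k$ commuting projections, and $P_v$ is the projection onto its range. We have
\[
\E X_v=zI,\qquad\sum_aE_{aa}=kI,\qquad\sum_{a,b}E_{ab}^TE_{ab}=nkI+\sum_{i\ne j}\mathrm{swap}_{ij}\le(nk+k^2)I,
\]
where $\mathrm{swap}_{ij}$ exchanges two tensor factors. Recall that
\[
\E v_av_bv_cv_d=\frac{\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{n(n+2)}.
\]
For a unit tensor $\xi$ it follows that
\[
\E\|X_v\xi\|^2=\frac{k^2+\sum_{a,b}\|E_{ab}\xi\|^2+\sum_{a,b}\la E_{ab}\xi,E_{ba}\xi\ra}{n(n+2)}\le\frac{k^2+2(nk+k^2)}{n^2}=2z+3z^2 .
\]
Since $z=\E\la P_v\xi,X_v\xi\ra$, the Cauchy--Schwarz inequality gives
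\[
\la\xi,\E P_v\,\xi\ra=\E\|P_v\xi\|^2\ge\frac z{2+3z}\ge\frac{\min(1,z)}5\ge\frac{1-e^{-z}}5 .\qedhere
\]
\end{proof}

Let $P,Q$ be orthogonal projections of rank $n$ with principal angles $\theta_1,\dots,\theta_n$. Apart from zeros, the eigenvalues of $P+Q$ are $1\pm\cos\theta_j$. Hence, for $\lambda>0$,
\begin{equation}\label{eq:angles}
S(I+\lambda P,I+\lambda Q)=\sum_{j=1}^n\log\Big(1+\frac{\lambda^2\sin^2\theta_j}{4(1+\lambda)}\Big).
\end{equation}
Identify $\R^{17n}$ with a subspace of $\Hc$, and let
\[
\Gc_n=\{n\gamma P:\ P\text{ is an orthogonal projection onto an $n$-dimensional subspace of }\R^{17n}\}.
\]
For a $17n\times n$ matrix $X$ of full rank, let $P_X$ be the projection onto its column space. Write $S[X,Y]=S(I+nP_X,I+nP_Y)$.

\begin{lemma}\label{lem:nearfar}
Let $X,Y$ be $17n\times n$ matrices of full rank.
\begin{enumerate}
\item[(i)] If $X-Y$ has rank at most $k$, then $S[X,Y]\le k\log(1+n)$.
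\item[(ii)] Let $V\subset\R^n$ have dimension $n'\ge1$, and let $\rho=e^{-1/n'}$. Suppose $X,Y$ are random, $X|_V$ is standard Gaussian, and $Y|_V=\rho X|_V+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard Gaussian and independent of $X$. Then $S[X,Y]\ge n'/1025$ with probability at least $0.72$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The column spaces share a subspace of dimension at least $n-k$. So at most $k$ angles in \eqref{eq:angles} are nonzero.

(ii) For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the bounds
\[
s_{\min}\ge\sqrt p-\sqrt q-u,\qquad s_{\max}\le\sqrt p+\sqrt q+u
\]
on the singular values fails with probability at most $e^{-u^2/2}$ \citep[Theorem II.13]{DS01}. Take $u=2\sqrt n$. Given $X$, the map $(I-P_X)Z$ is a standard Gaussian $16n\times n'$ matrix. Thus, with probability at least $1-2e^{-2}>0.72$, its least singular value is at least $\sqrt n$ and $\|Y|_V\|\le8\sqrt n$. Since $1-\rho^2\ge1/(2n)$, on this event
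\[
\|(I-P_X)Yv\|^2=(1-\rho^2)\|(I-P_X)Zv\|^2\ge\frac{\|Yv\|^2}{128n}\qquad(v\in V).
\]
By the min-max principle, at least $n'$ principal angles have $\sin^2\theta_j\ge1/(128n)$. As $n^2/(4+4n)\ge n/8$, each of them contributes at least $\log(1+1/1024)\ge1/1025$ to \eqref{eq:angles}.
\end{proof}

\begin{proposition}\label{prop:grass}
For $n\ge1$ and $0<r<1$, $\Delta_r^\gamma(\Gc_n)\gtrsim_rn/\log(1+n)$.
\end{proposition}

\begin{proof}
Suppose $\|\Psi(C_1)-\Psi(C_2)\|^2\le S\le\Delta\|\Psi(C_1)-\Psi(C_2)\|^2$ on $\Gc_n$. Then $\Psi$ is continuous and bounded. Apply Lemma~\ref{lem:poincare} to $f(X)=\Psi(n\gamma P_X)$. Lemma~\ref{lem:nearfar}, with $k=1$ and $V=\R^n$, gives
\[
\frac{0.72\,n}{1025\,\Delta}\le\E\|f(G)-f(G'')\|^2\le5\,\E\|f(G)-f(G')\|^2\le5\log(1+n).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:general} and~\ref{thm:poly}}]
The upper bounds follow from Theorem~\ref{thm:map}. The lower bounds follow from Proposition~\ref{prop:grass}, because $\Gc_N\subset\Cc_\mu$. For Theorem~\ref{thm:poly}, note that $N=\lfloor\gamma^{-1/(1+a)}\rfloor$ and $\log(1+N)\le L$.
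\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:GP}}]
The Schatten $p$-ball lies in $\Cc_\mu$ for $\mu_j=j^{-1/p}$, and it contains $\Gc_n$ when $n^{1+1/p}\gamma\le1$. This proves the last statement, case (a), and the upper bounds in (b) and (c).

For (b), identify $\R^{17n}$ with the span of $\sqrt2\cos(\pi jx)$, $1\le j\le17n$. Every operator in $\Gc_n$ then has a continuous kernel with $K(x,x)\le34n^2\gamma$. For (c), let $u_1,\dots,u_n$ be an orthonormal basis of the range of $P$. The uniform measure on the points $\pm n\sqrt\gamma\,u_j$ has mean zero and covariance $n\gamma P$.

Thus both classes contain $\Gc_n$ for $n=\lfloor(34\gamma)^{-1/2}\rfloor$, provided $\gamma\le1/34$. For larger $\gamma$ the lower bound is trivial.
\end{proof}

\subsection{Proofs for exponential decay}

In Proposition~\ref{prop:grass}, the near pairs have divergence of order $\log n$, and the far pairs have divergence of order one per dimension. When the spectrum has more room, intermediate eigenvalues gain a logarithm on each side.

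\begin{proposition}\label{prop:chain}
Let $n,b$ be positive integers with $b\ge\log n$. Suppose that
\[
\|\Psi(A)-\Psi(B)\|^2\le S(A,B)\le\Delta\|\Psi(A)-\Psi(B)\|^2
\]
for all symmetric matrices of size $2n+b$ with spectrum in $[1,e^{216b}]$. Then $\Delta\ge2e^{-208}nb$.
\end{proposition}

\begin{proof}
By scale invariance, we may take the spectral interval to be $[e^{-212b},e^{4b}]$.

\emph{Step 1: the family.} Put $m=n+b$, $w=e^{208}$, and
\[
\Sigma=\operatorname{diag}(1,w^{-1},\dots,w^{-(b-1)})\oplus w^{-b}I_n .
\]
For an orthogonal $m\times m$ matrix $O$ and $Y\in[-1,1]^{m\times n}$, let
\[
A(O,Y)=U_Y\,(O\Sigma O^T\oplus I_n)\,U_Y^T,\qquad U_Y=\begin{pmatrix}I_m&Y\\0&I_n\end{pmatrix}.
\]
Since $\|U_Y^{\pm1}\|\le1+m\le e^{2b}$, these matrices have spectrum in the required interval.

Let $\Rot_i(\theta)$ be the rotation by $\theta$ in the coordinates $i,i+1$. By congruence invariance and \eqref{eq:angles},
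\begin{equation}\label{eq:rot}
S\big(A(O\Rot_i(\theta),Y),A(O,Y)\big)\le w\theta^2/4\qquad(1\le i\le b).
\end{equation}
A Schur complement gives $S(I,U_ZU_Z^T)=\log\det(I+Z^TZ/4)$. Hence, for an $m\times n$ matrix $E$,
\begin{equation}\label{eq:shift}
S\big(A(O,Y+OE),A(O,Y)\big)=\log\det\big(I+E^T\Sigma^{-1}E/4\big).
\end{equation}

\emph{Step 2: a probability measure on frequencies.} The Gaussian kernel on a Hilbert space is positive definite. So there are unit vectors $\Phi(A)$ in a Hilbert space with
\[
\la\Phi(A),\Phi(B)\ra=\exp\big(-\|\Psi(A)-\Psi(B)\|^2/w\big).
\]
In particular $\|\Phi(A)-\Phi(B)\|^2\le2S(A,B)/w$. On the cube $[-1,1]^{m\times n}$ define
\[
\chi(Y)=\prod_{i,j}\cos(\pi Y_{ij}/2),\qquad F(O,Y)=\chi(Y)\,\Phi(A(O,Y)),
\]
and extend both functions by zero. With Haar probability measure in $O$ and Lebesgue measure in $Y$, we have $\|F\|_2=\|\chi\|_2=1$.

Let $\widehat F(O,\Xi)$ be the unitary Fourier transform in $Y$. For the rest of the proof, $\E$ refers to the probability measure $\|\widehat F(O,\Xi)\|^2\,dO\,d\Xi$. Let $q_1,\dots,q_m$ be the rows of $O^T\Xi$, which are almost surely nonzero. Let $Q$ be the $n\times n$ matrix formed by the last $n$ of them.

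\emph{Step 3: the frequencies are at most exponentially large in $b$.} We claim that
\begin{align}
\E\log^+|q_1|&\le\tfrac12\log(8n),\label{eq:c1}\\
\E\log^+\big(|q_{i+1}|/|q_i|\big)&\le6\qquad(1\le i\le b),\label{eq:c2}\\
\E\log\big(\|Q\|/|q_{b+1}|\big)&\le1+\tfrac12\log n,\label{eq:c3}
\end{align}
where $\|Q\|$ is the operator norm.

For \eqref{eq:c1}, translate $Y$ by $h\,Oe_1e_j^T$. The derivative of $\chi$ in any unit direction has $L^2$ norm $\pi/2$. By \eqref{eq:shift}, $\Phi$ changes by at most $|h|$ when both points lie in the cube. So $F$ changes by at most $(1+\pi/2)|h|$ in $L^2$. Plancherel's theorem and Fatou's lemma, as $h\to0$, give $\E(q_1)_j^2\le7$. Summing over $j$ and applying Jensen's inequality to $\frac12\log(1+|q_1|^2)$ proves \eqref{eq:c1}.

For \eqref{eq:c2}, fix $i$ and decompose $\widehat F$ orthogonally under the action of the rotations $\Rot_i(\theta)$:
\[
\widehat F=\sum_{l\in\mathbb Z}F_l,\qquad F_l(O\Rot_i(\theta),\Xi)=e^{\mathrm il\theta}F_l(O,\Xi).
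\]
By \eqref{eq:rot}, $\sum_l|e^{\mathrm il\theta}-1|^2\|F_l\|_2^2\le\theta^2$. Letting $\theta\to0$ gives $\sum_ll^2\|F_l\|_2^2\le1$. The function
\[
g(O,\Xi)=\sum_l(1+l^2)\|F_l(O,\Xi)\|^2
\]
is therefore invariant under $O\mapsto O\Rot_i(\theta)$ and has integral at most $2$. Since $\sum_l(1+l^2)^{-1}<4$, the Cauchy--Schwarz inequality gives $\|\widehat F\|^2\le4g$ almost everywhere.

Along an orbit of this action, the rows $q_i,q_{i+1}$ are rotated into each other. Let $\varsigma$ be the largest singular value of the $2\times n$ matrix that they form. Then $|q_{i+1}(\theta)|\le\varsigma$ and $|q_i(\theta)|\ge\varsigma|\cos(\theta-\theta_0)|$ for some $\theta_0$. So the orbit average of $\log^+(|q_{i+1}|/|q_i|)$ is at most the average of $-\log|\cos\theta|$, which is $\log2$. Integrating against $4g$ bounds the expectation by $8\log2<6$.

For \eqref{eq:c3}, note that $F$ is invariant under $O\mapsto O(I_b\oplus O')$ for every orthogonal $n\times n$ matrix $O'$. So the law of $Q$ is invariant under left multiplication by orthogonal matrices. If $u$ is a top left singular vector of $Q$, then $|v^TQ|\ge\|Q\|\,|\la v,u\ra|$ for every $v$. Averaging over a uniform unit vector $v$ bounds the left side of \eqref{eq:c3} by the mean of $\log(|\zeta|/|\zeta_1|)$, where $\zeta$ is standard Gaussian in $\R^n$. The mean of $\log|\zeta|$ is at most $\frac12\log n$, and that of $-\log|\zeta_1|$ is $0.635\ldots<1$. This proves the claim.

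Adding \eqref{eq:c1}--\eqref{eq:c3} and using $b\ge\max(1,\log n)$, we get $\E\log^+\|Q\|\le10b$. By Markov's inequality, $\|Q\|\le e^{100b}$ with probability at least $0.9$.

\emph{Step 4: distant matrices with nearby features.} Let $\epsilon=e^{-102b}$. Let $E$ have first $b$ rows zero and last $n$ rows $\epsilon I_n$. Then $\la\Xi,OE\ra=\epsilon\tr Q$. On the event of Step 3 its absolute value is at most $\epsilon ne^{100b}\le1/e$. By Plancherel's theorem,
\[
\iint\la F(O,Y+OE),F(O,Y)\ra\,dY\,dO=\E\cos(\epsilon\tr Q)\ge0.9\cos(1/e)-0.1>1/e .
\]
By \eqref{eq:shift}, every pair of matrices contributing to this integral has $S=n\log(1+e^{4b}/4)\ge2nb$. Since $\int\chi(Y+OE)\chi(Y)\,dY\le1$, the integral is at most $\exp(-2nb/(w\Delta))$. Hence $\Delta\ge2nb/w$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
From $\mu_N\ge\gamma$ we get $N\le(2L)^d$. So Theorem~\ref{thm:general} gives the upper bound.

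For the lower bound we may assume that $L$ is large in terms of $d$. Take $n=\lfloor(L/2)^d/3\rfloor$ and $b=\lfloor L/500\rfloor$. Then $\max(1,\log n)\le b\le n$. Since $\gamma\le e^{1-L}$,
\[
\mu_{2n+b}/\gamma\ge\mu_{3n}/\gamma\ge e^{L/2}\ge e^{216b}.
\]
Thus $\Cc_\mu$ contains $\gamma(A-I)$, extended by zero, for every matrix $A$ in Proposition~\ref{prop:chain}. It follows that $\Delta_r^\gamma(\Cc_\mu)\gtrsim_rnb\gtrsim_dL^{d+1}$.
\end{proof}

\subsection{Proof for finite summaries}

For probability vectors let $h^2(p,q)=1-\sum_z\sqrt{p_zq_z}$, so that their total variation distance is at most $\sqrt2\,h$. We use two facts from \citet[Section 6]{BJKS04}.
\begin{enumerate}
\item[(F1)] If $\beta$ is a uniform bit and $\Pi$ has conditional laws $p_0,p_1$ given $\beta$, then the mutual information in bits satisfies $\mathrm I(\beta;\Pi)\ge h^2(p_0,p_1)$.
\item[(F2)] If $\Pi_{xy}$ is the law of the transcript of a private-coin protocol on inputs $x,y$, then $h^2(\Pi_{xx},\Pi_{xy})\le2h^2(\Pi_{xx},\Pi_{yy})$.
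\end{enumerate}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bits}}]
By the inclusions established above, it suffices to prove $s\Delta\gtrsim_rn/\log(1+n)$ for the class $\Gc_n$. Put $k=400s$. The claim is immediate if $k>n/2$, so assume $k\le n/2$. Let
\[
\tau=k\log(1+n)/\min(r,1-r).
\]
We derive a contradiction from $\Delta\tau<n/2050$.

Draw independently: standard Gaussian $17n\times n$ matrices $G,Z$; a uniform orthonormal frame $v_1,\dots,v_k$ in $\R^n$; uniform labels $o_i\in\{1,2\}$; and uniform bits $\beta_i$. Party $p$ receives the operator $n\gamma P_{X_p}$, where
\[
X_p=G+\sum_{i:\,o_i=p}\beta_i(Z-G)v_iv_i^T .
\]
Let $\Pi$ be the transcript. Let $\Omega$ consist of the shared randomness and all the variables above except the $\beta_i$. The $\beta_i$ are independent given $\Omega$, so $\sum_i\mathrm I(\beta_i;\Pi\mid\Omega)\le s$. By symmetry, $\mathrm I(\beta_1;\Pi\mid\Omega)\le s/k$.

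Now condition on the shared randomness and on $(v_i,o_i,Gv_i,Zv_i)_{i\ge2}$. Let $V=\{v_2,\dots,v_k\}^\perp$, which has dimension $n'=n-k+1\ge n/2$. Consider the following private-coin protocol, whose inputs are linear maps $x,y:V\to\R^{17n}$. Each party privately draws its bits $\beta_i$, $i\ge2$, and extends its input to $v_2,\dots,v_k$ as in the definition of $X_p$. The parties then run the given protocol. Let $\Pi_{xy}$ be the law of the transcript. All expectations below include the conditioning variables.

Put $g=G|_V$ and $g'=g+(Z-G)v_1v_1^T|_V$. Conditionally, $(g,g')$ is the rank-one resampling pair of Lemma~\ref{lem:poincare} in dimension $n'$, and it is exchangeable. By (F1),
\[
\E\big[h^2(\Pi_{gg},\Pi_{g'g})+h^2(\Pi_{gg},\Pi_{gg'})\big]\le2s/k .
\]
By exchangeability, the second term may be replaced by $h^2(\Pi_{g'g'},\Pi_{g'g})$. The triangle inequality then gives $\E h^2(\Pi_{gg},\Pi_{g'g'})\le4s/k$.

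Let $g''$ be the full-rank perturbation of $g$ in Lemma~\ref{lem:poincare}, formed with fresh noise. Apply that lemma to $x\mapsto\sqrt{\Pi_{xx}}$, and then (F2). This gives $\E h^2(\Pi_{gg},\Pi_{gg''})\le40s/k$. So the overall acceptance probabilities on the inputs $(g,g)$ and $(g,g'')$ differ by at most $\sqrt{80s/k}<0.45$.

On the input $(g,g)$, the extended matrices differ by rank less than $k$. By Lemma~\ref{lem:nearfar}(i) and \eqref{eq:DS}, $D_r^\gamma\le\tau$, so the protocol accepts with probability at least $0.9$. On the input $(g,g'')$, Lemma~\ref{lem:nearfar}(ii) gives $D_r^\gamma\ge n/2050>\Delta\tau$ with probability at least $0.72$. So the protocol accepts with probability at most $0.38$. The difference exceeds $0.45$, a contradiction.
\end{proof}

\subsection{Proof for the KL divergence and general means}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:KL}}]
\emph{Lower bounds.} Let $u$ be a unit vector and $P=u\otimes u$. For $r\in\{0,1\}$, the divergence between the covariances $0$ and $P$ is $(\gamma^{-1}-L)/2$ in one direction and at most $L/2$ in the other. Hilbert distances are symmetric, so $\Delta\ge(\gamma^{-1}-L)/L\gtrsim\gamma^{-1}/L$.

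With means, consider the pairs $(0,0)$, $(0,P)$, $(u,P)$, $(u,0)$. By Lemma~\ref{lem:scalar}(ii), consecutive pairs have divergence at most $L$ in at least one direction. The first and last have divergence $1/(2\gamma)$. The triangle inequality gives $1/(2\gamma)\le9L\Delta$.

\emph{Upper bound.} As in the proof of Theorem~\ref{thm:map}, it suffices to treat matrices. Associate to $(m_1,C_1)$ the matrix
\[
\widetilde A=\begin{pmatrix}I&m_1\\0&1\end{pmatrix}\begin{pmatrix}A&0\\0&\gamma^{-1}\end{pmatrix}\begin{pmatrix}I&0\\m_1^T&1\end{pmatrix},
\]
and define $\widetilde B$ from $(m_2,C_2)$ in the same way. Both have spectrum in $[1/4,4e^L]$. With $\delta=m_1-m_2$, block computations give
\begin{align*}
S(\widetilde A,\widetilde B)&=S(A,B)+\log\Big(1+\frac1{2\gamma}\la\delta,(A+B)^{-1}\delta\ra\Big),\\
J(\widetilde A,\widetilde B)&=J(A,B)+\frac1\gamma\la\delta,(A^{-1}+B^{-1})\delta\ra .
\end{align*}
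We have $(A+B)^{-1}\le((1-r)A+rB)^{-1}\le A^{-1}+B^{-1}$. Together with \eqref{eq:D} and Lemma~\ref{lem:scalar}(ii), this gives
\[
S(\widetilde A,\widetilde B)\le D_r^\gamma\le J(\widetilde A,\widetilde B)/2 .
\]
Put $\widetilde L=L+\log16$ and $\widetilde\ell=\|\log\widetilde A-\log\widetilde B\|_{\HS}$. Apply \eqref{eq:bhatia} and \eqref{eq:RS} on the left, and \eqref{eq:overlap} and Lemma~\ref{lem:scalar}(iii) on the right. The result is
\[
\frac{\widetilde\ell^{\,2}}{9\widetilde L}\le D_r^\gamma\le\frac{e^{\widetilde L}}{2\widetilde L^2}\,\widetilde\ell^{\,2}.
\]
The ratio of the two constants is $\lesssim\gamma^{-1}/L$.
\end{proof}

\subsection{Miscellaneous technical results}

\begin{lemma}\label{lem:scalar}
Let $f(x)=\log\cosh(x/2)$.
\begin{enumerate}
\item[(i)] $\min(x^2,|x|)/9\le f(x)\le\min(x^2/8,|x|/2)$.
\item[(ii)] For $0\le r\le1$, we have $2f(x)\le\phi_r(x)\le4\sinh^2(x/2)$ and $\min(\phi_r(x),\phi_r(-x))\le2|x|$. For $0<r<1$, also $\phi_r(x)\le2f(x)/\min(r,1-r)$.
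\item[(iii)] For $0<t\le1$, the functions $\sinh y/\sinh(ty)$ and $\sinh y/y$ are nondecreasing on $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $[0,\infty)$, $f'(x)=\frac12\tanh(x/2)$ is increasing, concave, and at most $\min(x/4,1/2)$. This gives the upper bound. It also shows that $f(x)/x$ increases and $f(x)/x^2$ decreases. The lower bound follows because $f(1)>1/9$.

(ii) Fix $x$. The function $u(r)=\log((1-r)e^x+r)-(1-r)x$ is concave, vanishes at $0$ and $1$, and has $u(1/2)=f(x)$. Therefore
\[
2\min(r,1-r)f(x)\le u(r)\le2\max(r,1-r)f(x)
\]
and
\[
\phi_r(x)=\frac{u(r)}r+\frac{u(r)}{1-r}\le u'(0)-u'(1)=4\sinh^2(x/2).
\]
Finally, $u(r)\le rx$ for $x\ge0$ and $u(r)\le(1-r)|x|$ for $x\le0$. Dividing by $r(1-r)$ gives the remaining claims, and the endpoints follow by continuity.

(iii) Take logarithmic derivatives, and use that $y\coth y$ is increasing and at least $1$.
\end{proof}

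\begin{thebibliography}{99}

\bibitem[Abdullah et~al.(2015)]{AKMVV15}
A.~Abdullah, R.~Kumar, A.~McGregor, S.~Vassilvitskii and S.~Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225, 2015.

\bibitem[Andoni et~al.(2010)]{AJP10}
A.~Andoni, T.~S. Jayram and M.~P\u{a}tra\c{s}cu. Lower bounds for edit distance and product metrics via Poincar\'e-type inequalities. In \emph{SODA}, 2010.

\bibitem[Andoni et~al.(2018)]{AKR18}
A.~Andoni, R.~Krauthgamer and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 47, 2018.

\bibitem[Assouad(1983)]{Assouad83}
P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.

\bibitem[Bar-Yossef et~al.(2004)]{BJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.}, 68, 2004.

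\bibitem[Beckner(1995)]{Beckner95}
W.~Beckner. Pitt's inequality and the uncertainty principle. \emph{Proc. Amer. Math. Soc.}, 123, 1995.

\bibitem[Bhatia(2007)]{Bhatia07}
R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem[Bhattacharya et~al.(2009)]{BKP09}
A.~Bhattacharya, P.~Kar and M.~Pal. On low distortion embeddings of statistical distance measures into low dimensional spaces. arXiv:0909.3169, 2009.

\bibitem[Davidson and Szarek(2001)]{DS01}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem[Janson(1997)]{Janson97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kondor and Jebara(2003)]{KJ03}
R.~Kondor and T.~Jebara. A kernel between sets of vectors. In \emph{ICML}, 2003.

\bibitem[Kushilevitz et~al.(2000)]{KOR00}
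E.~Kushilevitz, R.~Ostrovsky and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.}, 30, 2000.

\bibitem[Linial et~al.(1995)]{LLR95}
N.~Linial, E.~London and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.

\bibitem[Minh(2017)]{Minh17}
H.~Q. Minh. Infinite-dimensional Log-Determinant divergences between positive definite trace class operators. \emph{Linear Algebra Appl.}, 528, 2017.

\bibitem[Minh(2021)]{Minh21}
H.~Q. Minh. Regularized divergences between covariance operators and Gaussian measures on Hilbert spaces. \emph{J. Theoret. Probab.}, 34, 2021.

\bibitem[Minh(2022)]{Minh22}
H.~Q. Minh. Kullback-Leibler and R\'enyi divergences in reproducing kernel Hilbert space and Gaussian process settings. arXiv:2207.08406, 2022.

\bibitem[Minh et~al.(2014)]{MSM14}
H.~Q. Minh, M.~San Biagio and V.~Murino. Log-Hilbert-Schmidt metric between positive definite operators on Hilbert spaces. In \emph{NIPS}, 2014.

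\bibitem[Pisier(1978)]{Pisier78}
G.~Pisier. Some results on Banach spaces without local unconditional structure. \emph{Compositio Math.}, 37, 1978.

\bibitem[Schoenberg(1938)]{Schoenberg38}
I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem[Sharon and Wendland(2026)]{SW26}
N.~Sharon and H.~Wendland. Multilevel kernel approximation of log-Euclidean manifold-valued functions. arXiv:2611.08817, 2026.

\bibitem[Simon(1977)]{Simon77}
B.~Simon. Notes on infinite determinants of Hilbert space operators. \emph{Adv. Math.}, 24, 1977.

\bibitem[Sra(2016)]{Sra16}
S.~Sra. Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.}, 144, 2016. arXiv:1110.1773.

\end{thebibliography}

\end{document}
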